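# How Many Examples Rectify a Model? Sharp Thresholds for Learning the Semantic Map

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pre-trained model can be moved to a new feature space by a transport plan, and the REFORM framework (Ye et al., 2018) learns this plan from examples of the new task. We ask how many examples it takes to determine the plan. For a Gaussian model with $C$ classes and $d$ shuffled features, and noiseless Gaussian examples, we find a sharp threshold at every aspect ratio. With $N\ge C$ examples it lies at $\frac C2\log\frac d{d-N}=\log d$. Reuse therefore saves about $d^{1-2/C}$ of the $d$ examples needed to learn from scratch, and few-shot rectification requires $C\gg\log d$. Below the threshold, as $C$ grows, the minimum-norm rectified model asymptotically coincides with the least squares solution that ignores the old model. With many classes, the information in feature meta representations adds to that in the examples, and we determine the joint threshold.

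## 1. Introduction

Models often outlive the feature spaces in which they were trained. Vocabularies and catalogues change, and the correspondence between old and new features may be lost. The learnware paradigm (Zhou, 2016) asks that a model stay useful after such a change, at the price of a few new examples.

Ye et al. (2018) meet this demand with a *semantic map*, a transport plan that carries coefficients from old features to new ones. Their second implementation optimizes the plan jointly with the new model. Their generalization bound covers a prior fixed in advance, which leaves a natural question: *how many examples are spent on learning the map itself?*

We answer it for the case they use to motivate the map, in which the new features are a permutation of the old ones. The decisive parameter is the number of classes. Each feature carries one coefficient per class, and these coefficients serve as its signature. Classes enlarge the generalization bound of Ye et al., but they make the map easier to learn.

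Two special cases were understood under other names. With one output, knowing the coefficients up to order saves about $\log d$ examples (Amelunxen et al., 2014). When $N=C$, a result on associative memories implies that $N^2\ge(2+\epsilon)d\log d$ suffices (Barnfield et al., 2026). We determine the threshold for all $N,C\ge2$, describe what is learned below it, and measure the value of meta information.

We first state the theorems and then describe the two constructions behind them. Related work and a conclusion follow. Complete proofs are in the supplementary material at the end.

## 2. Notations

The former model is $W\in\mathbb R^{d\times C}$, with rows $w_i$. The current task has instances $X\in\mathbb R^{N\times d}$ and responses $Y=X\Pi W$, where $\Pi$ is an unknown permutation matrix and $N,C<d$. All entries of $X$ and $W$ are independent standard Gaussians. After relabeling the current features, we take $\Pi=I$. We write $k=d-N$.

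A plan with uniform marginals, multiplied by $d$, lies in the set $\mathcal B$ of doubly stochastic matrices. Without bias or shared features, Eq. 10 of Ye et al. becomes

$$\min_{W',\ S\in\mathcal B}\ \|Y-XW'\|_F^2+\lambda_1\|W'-SW\|_F^2+\lambda_2\langle S,Q\rangle ,\tag{1}$$

where $Q$ is the semantic cost. For $\lambda_1>0$ and $\lambda_2=0$, the minimizers are the pairs $(SW,S)$ with $S$ in

$$\mathcal F=\{S\in\mathcal B: XSW=XW\}.$$

The map is *identified* if $\mathcal F=\{I\}$. This is equivalent to identifying the model, because $SW=W$ gives $\sum_{ij}S_{ij}\|w_i-w_j\|^2=0$ and hence $S=I$.

Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. The matrix norm $\|\cdot\|_1$ is entrywise, $P_E$ is the orthogonal projector onto a subspace $E$, and $H=I-\mathbf 1\mathbf 1^\top/d$.

## 3. The Sample Complexity of Rectification

### 3.1. A Threshold at Every Aspect Ratio

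Define

$$\mathcal I=\frac{\min(N,C)}2\,\log\frac d{d-\max(N,C)} .$$

Heuristically, a row of the least squares solution $X^+Y$ has squared correlation $N/d$ with the true row. For $N\ge C$ it thus carries $\mathcal I$ nats about that row, while naming one of $d$ features takes $\log d$ nats.

**Theorem 1** *Fix $\epsilon\in(0,1)$ and let $2\le N,C<d$ vary arbitrarily with $d$. If $\mathcal I\ge(1+\epsilon)\log d$, the map is identified w.h.p. If $\mathcal I\le(1-\epsilon)\log d$, then w.h.p. it is not identified.*

For a fixed number of classes we locate the threshold more precisely.

**Theorem 2** *Fix $C\ge2$. If $k=o(d^{1-2/C})$, the map is identified w.h.p. If $k\ge d^{1-2/C}\log^{2C+6}d$, then w.h.p. it is not identified.*

*Table 1. Number of examples at the threshold.*

| Classes | Examples |
|---|---|
| fixed $C\ge2$ | $d-d^{1-2/C+o(1)}$ |
| $C\sim\kappa\log d$ | $\sim(1-e^{-2/\kappa})\,d$ |
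| $\log d\ll C\ll d$ | $\sim 2d\log d/C$ |
| $C\sim\kappa d$, $0<\kappa<1$ | $\sim 2\log d/\log\frac1{1-\kappa}$ |

In particular, $o(d)$ examples suffice exactly when $C/\log d\to\infty$. With two examples per class, as in the first experiment of Ye et al., the threshold is $C\sim\sqrt{d\log d}$.

### 3.2. Model Reuse Below the Threshold

Failure of identification could be harmless if every consistent map were nearly correct. The next result rules this out.

**Theorem 3** *Suppose $N\ge C\to\infty$ and $\mathcal I\le(1-\epsilon)\log d$. W.h.p. some $S\in\mathcal F$ has $\operatorname{tr}S=o(d)$ and*

$$\|SW-X^+Y\|_F=o\big(\|W-X^+Y\|_F\big).\tag{2}$$

Every model $SW$ with $S\in\mathcal F$ projects to $X^+Y$ on the row space of $X$. The one of minimum norm is therefore the closest to $X^+Y$, and it also satisfies (2). This estimator has zero error above the threshold. Below it, the error is $1+o(1)$ times that of learning with no former model.

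### 3.3. The Value of Meta Information

Let feature $i$ have meta representations $m_i,m_i'\in\mathbb R^D$ in the former and current tasks. The pairs are i.i.d. and independent of $(X,W)$. Each pair is jointly Gaussian, with standard marginals and cross-covariance $\rho I$, where $0\le\rho<1$. Following Ye et al., set $Q_{ij}=\|m_i'-m_j\|^2$, and define

$$\mathcal J=\frac D2\log\frac1{1-\rho^2}.$$

As $\lambda_2\downarrow0$, every limit point of the maps learned by (1) minimizes $\langle S,Q\rangle$ over $\mathcal F$.

**Theorem 4** *Suppose $\min(N,C)/\log d\to\infty$, $D\to\infty$, $\mathcal I/\log d\to a\in(0,\infty)$ and $\mathcal J/\log d\to b\in[0,\infty)$. If $a+b>1$, then w.h.p. $I$ is the unique minimizer of $\langle S,Q\rangle$ over $\mathcal F$. If $a+b<1$, then w.h.p. it is not a minimizer, and so no choice of $\lambda_1,\lambda_2>0$ in (1) returns it.*

For $\log d\ll C\ll d$ and $b<1$, each nat of meta information replaces $2d/C$ examples. With no examples at all, the threshold for exact matching is $b=2$ (Dai et al., 2019). Any $a>0$, however small, brings it below $b=1$.

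## 4. Two Constructions

### 4.1. Certifying the True Map

A *certificate of weight* $t\ge0$ consists of a vector $\psi\in\mathbb R^d$ and a matrix $Z\in\mathbb R^{d\times C}$ with columns in $\operatorname{row}(X)$, whose rows satisfy

$$\langle z_i,w_i\rangle-tQ_{ii}-\psi_i>\langle z_i,w_j\rangle-tQ_{ij}-\psi_j\qquad(j\ne i).\tag{3}$$

Both $\langle Z,SW\rangle$ and $\sum_{ij}S_{ij}\psi_j$ are constant on $\mathcal F$. Summing (3) with weights $S_{ij}$ gives $t\langle S-I,Q\rangle>0$ for every $S\in\mathcal F\setminus\{I\}$. A certificate thus makes $I$ the unique minimizer, and one of weight zero proves identification.

We start from the least squares solution, which satisfies (3) in most rows, and repair the other rows using reserved examples.

**Proposition 5** *Suppose $N\ge C\to\infty$, $D\to\infty$, $\mathcal I=\Theta(\log d)$, $\mathcal J=O(\log d)$ and $\mathcal I+\mathcal J\ge(1+\epsilon)\log d$. If $\rho=0$ or $C/\log d\to\infty$, then w.h.p. a certificate exists. Its weight is zero when $\rho=0$.*

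### 4.2. Building a Rival Map

Below the threshold, each current feature has polynomially many plausible partners. We spread its mass over them with a truncated Gaussian likelihood ratio, tuned to the principal angles between the data and the model. A small correction then makes this plan fit the examples exactly.

**Proposition 6** *Suppose $N\ge C\to\infty$, $D\to\infty$ and $\mathcal I+\mathcal J\le(1-\epsilon)\log d$. W.h.p. some $S\in\mathcal F$ satisfies (2), $\operatorname{tr}S=o(d)$ and $\langle S,Q\rangle<\langle I,Q\rangle$.*

For fixed $C$ we argue geometrically instead. A certificate of weight zero lists subgradients of a convex function at the points $w_i$, and we bound the Gaussian width of the set of such lists.

## 5. Related Work

Chandrasekaran et al. (2012) proposed recovering a vector from its unordered entries and linear measurements. Amelunxen et al. (2014) showed that this convex program needs about $d-\log d$ measurements, which is our case $C=1$. Chandrasekaran et al. also recover a permutation matrix from $9d\log d$ unstructured Gaussian measurements. Our measurements form a tensor product, so their kernel is not uniformly random. Dasarathy et al. (2013) handle such products for sparse binary sketches, with a sufficient side length of order $\sqrt d\log d$.

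The closest work is Barnfield et al. (2026), who prove a sharp capacity for square linear associative memories, also predicted by Giorlandino et al. (2026). In our terms, they show that for $N=C$, certificates with $t=0$ and $\psi=0$ appear at $N^2=2d\log d$. The positive half of Theorem 1 at $N=C$ follows from their result, and we borrow their reserve-and-repair idea in Proposition 5. Their converse also uses a dual certificate. Ours excludes every $\psi$, and our theorems cover all aspect ratios, including those where the threshold is not a function of $NC$.

Dai et al. (2019) analyze Gaussian matching by thresholding likelihood ratios, as we do before the repair. The truncation in Proposition 6 comes from soft covering (Wyner, 1975; Han & Verdú, 1993). The rounding adapts Altschuler et al. (2017), and the tensorization of almost Euclidean subspaces appears in Indyk & Szarek (2010).

## 6. Conclusion

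The cost of learning a semantic map is set by a balance between $\log d$ and the information per feature. With few classes, reuse saves a vanishing fraction of the examples. With many classes it saves almost all of them, and meta information contributes additively.

These results assume Gaussian data and noiseless real-valued responses. They concern identification among all transport plans, the class searched by (1). An exhaustive search over permutations at infinite precision would need only one example. Discrete labels and feature sets of unequal sizes remain open.

---

# Supplementary Material

## A. Tools

We use Bernstein's inequality, standard bounds on the singular values of Gaussian matrices, and the following facts.

**(K)** (Kashin, 1977; Garnaev & Gluskin, 1984.) There is an absolute constant $c_0>0$ with the following property. With probability at least $1-2e^{-c_0j}$, every vector $v$ in a uniformly random subspace of $\mathbb R^d$ of codimension $j$ satisfies $\|v\|_1\ge c_0\sqrt{j/\log(ed/j)}\,\|v\|_2$.

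If every column of a matrix $A$ satisfies $\|v\|_1\ge\kappa\|v\|_2$, Minkowski's inequality gives

$$\textstyle\sum_i\|A_{i\cdot}\|_2\ge\big(\sum_j\|A_{\cdot j}\|_1^2\big)^{1/2}\ge\kappa\|A\|_F.\tag{4}$$

**(G)** (Gordon, 1988.) Let $\mathcal A$ be a set of unit vectors and let $g$ be standard Gaussian. If $k\to\infty$ and $\mathbb E\sup_{v\in\mathcal A}\langle g,v\rangle=o(\sqrt k)$, a uniformly random subspace of codimension $k$ misses $\mathcal A$ w.h.p.

**Likelihood ratios.** Let $M$ have singular values $r_a<1$. Let $\ell_M$ be the density of a Gaussian pair with standard marginals and cross-covariance $M$, relative to an independent pair. Put

$$\mathsf I(M)=-\tfrac12\textstyle\sum_a\log(1-r_a^2)\ \ge\ \tfrac12\|M\|_F^2 .$$

Pass to singular coordinates and take sums and differences. Under the correlated law this gives $\log\ell_M=\mathsf I(M)+\sum_a\frac{r_a}2(\chi_a-\chi_a')$, with independent $\chi^2_1$ variables. Hence

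$$\mathbb E\,\ell_M^\lambda=e^{\lambda\mathsf I(M)}\textstyle\prod_a(1-\lambda^2r_a^2)^{-1/2}\qquad(|\lambda|\max_ar_a<1).\tag{5}$$

For $|\lambda|\le1$ the product is at most $e^{\lambda^2\mathsf I(M)}$. If $\mathsf I(M)=O(\log d)$ and $\delta>0$ is fixed, Chernoff's bound gives

$$\mathbb P\big(|\log\ell_M-\mathsf I(M)|>\delta\log d\big)\le d^{-c}.\tag{6}$$

Here and below, $c>0$ is a constant that may decrease from line to line, so $d^{-c}$ absorbs factors $d^{o(1)}$. The hypotheses of either proposition imply

$$k/d=d^{-o(1)},\quad1-\rho^2=d^{-o(1)},\quad C^2\le NC=O(d\log d),\quad\rho^2D=O(\log d).\tag{7}$$

## B. Proof of Proposition 5

**Step 1: splitting the examples.** Split $X$ into $X_1$ and $X_2$, where $X_2$ has $N_2=\lfloor\min(N,k)/\log d\rfloor$ rows. Set $\alpha=(N-N_2)/d$.

Since $\mathcal I\le NC/d$ when $N\le d/2$, we always have $NC\ge d$, and so $N\ge\sqrt d$. By (7), $N_2=Nd^{-o(1)}$. Also $N_2/k\le2\log(1+N/k)/\log d$, which gives

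$$-\tfrac C2\log(1-\alpha)=\mathcal I-O(1).$$

Let $P$ project onto $\operatorname{row}(X_1)$. Each $P_{ii}$ has a beta distribution, and the law of $Pe_i/\|Pe_i\|$ is invariant under rotations fixing $e_i$. W.h.p., for all $i\ne j$,

$$P_{ii}=\alpha(1+O(d^{-1/5})),\qquad P_{ij}^2/P_{ii}=O(\log d/d).$$

Condition on such a $P$.

**Step 2: most rows are correct.** Put $Z=PW$ and

$$s_{ij}(Z)=\frac{\langle z_i,w_j\rangle-\frac\alpha2\|w_j\|^2}{1-\alpha}+\log\ell_{\rho I}(m_i',m_j).$$

Up to a term depending only on $i$, the score $(1-\alpha)s_{ij}$ has the form in (3), with $t=\frac{(1-\alpha)\rho}{2(1-\rho^2)}$.

The vector $\hat z_i=z_i/\sqrt{P_{ii}}$ is standard Gaussian. Its cross-covariance with $w_j$ is $r_{ij}I$, where $r_{ij}=P_{ij}/\sqrt{P_{ii}}$. Define

$$L_{ij}=\log\ell_{r_{ii}I}(\hat z_i,w_j)+\log\ell_{\rho I}(m_i',m_j).$$

Up to a term depending only on $i$, this is $s_{ij}$ with $\alpha$ replaced by $P_{ii}$.

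By (7) and Bernstein's inequality, w.h.p. the quantities $\langle z_i,w_j\rangle$, $\alpha\|w_j\|^2$, $\rho\langle m'_i,m_j\rangle$, $\rho^2\|m_j\|^2$ and $\rho^2\|m_i'\|^2$ are uniformly $O(\log d)$. It follows that $\max|s_{ij}|\le d^{o(1)}$ and that $s_{ii}-s_{ij}=L_{ii}-L_{ij}+o(1)$ uniformly.

Let $T=(1+\epsilon/2)\log d$. Since $\mathsf I(r_{ii}I)=\mathcal I-O(1)$, (6) gives $\mathbb P(L_{ii}<T+2)\le d^{-c}$.

For $j\ne i$, the event $L_{ij}>T$ would have probability at most $e^{-T}$ if $\hat z_i$ and $w_j$ were independent. Their actual relative density is $\ell_{r_{ij}I}$. Because $Cr_{ij}^2\to0$, (5) shows that its $L^q$ norm is $1+o(1)$ for every fixed $q$. Hölder's inequality with $q$ large yields

$$\mathbb P(L_{ij}>T)\le2e^{-T(1-1/q)}\le d^{-1-\epsilon/4}.$$

Call row $i$ *bad* if its margin $s_{ii}-\max_{j\ne i}s_{ij}$ is below one. By Markov's inequality, w.h.p. at most $d^{1-c}$ rows are bad.

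**Step 3: a correction.** We construct $\Delta$, supported on the bad rows and independent of $X_2$, such that all margins of $Z+\Delta$ are at least $d^{-o(1)}$ and

$$\max_j\|\Delta w_j\|_2^2\le Nd^{-c}.\tag{8}$$

Passing to subsequences leaves two cases.

*Case $C/\log d\to\infty$.* On bad rows set $\Delta_i=\Lambda w_i/C$, where $\Lambda=4\max|s_{ij}|+2$. W.h.p. $\|w_i\|^2\sim C$ and $\langle w_i,w_j\rangle^2=O(C\log d)$, uniformly over $i\ne j$. All margins are then at least one. Moreover $\|\Delta w_j\|^2=O(\Lambda^2)(1+d^{1-c}\log d/C)$. This gives (8), since $N\ge\max(\sqrt d,d/C)$.

*Case $C=O(\log d)$ and $\rho=0$.* On bad rows set $\Delta_i=\alpha w_i-z_i$. The new margin is $\frac\alpha{2(1-\alpha)}\min_{j\ne i}\|w_i-w_j\|^2$. A ball of radius $r$ has Gaussian measure at most $r^C$, so w.h.p. all pairwise distances exceed $d^{-3/C}=d^{-o(1)}$. Also $\alpha\ge1/(2C)$, so the margins are as claimed. Finally $\|\Delta w_j\|^2=O(d^{1-c}\log^2d)$ and $N\ge d/C$, which gives (8).

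**Step 4: realizing the correction.** The matrix $Z'=Z+X_2^\top X_2\Delta/N_2$ has columns in $\operatorname{row}(X)$. Condition on everything except $X_2$. Then

$$\langle z_i'-z_i-\Delta_i,w_j\rangle=e_i^\top(X_2^\top X_2/N_2-I)\Delta w_j$$

is an average of $N_2$ independent centered variables with subexponential norm $O(\|\Delta w_j\|)$. By Bernstein's inequality and (8), w.h.p. all these averages are at most $d^{-c}$ in absolute value. Since $1-\alpha=d^{-o(1)}$, every margin of $Z'$ is positive. ∎

## C. Proof of Proposition 6

Let $E=H\operatorname{row}(X)$ and $F=H\operatorname{col}(W)$. These are independent uniform subspaces of $\mathbf 1^\perp$, of dimensions $N$ and $C$. For $S\in\mathcal B$ we have $S-I=H(S-I)H$. Thus $S\in\mathcal F$ exactly when $P_E(S-I)P_F=0$.

**Step 1: principal angles.** Choose an orthonormal basis $V$ of $F$ with $V^\top P_EV=R^2$, where $R=\operatorname{diag}(r_a)$. By (7), $C=o(k)$, and so $0<r_a<1$ almost surely. Write

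$$V=UR+U'(I-R^2)^{1/2},\qquad P_EV=UR,\qquad E=\operatorname{col}(U)\oplus E',$$

where $\Omega=[U,U']$ has orthonormal columns and the direct sum is orthogonal.

Apply an independent Haar orthogonal map of $\mathbf 1^\perp$ to all these objects. We may then assume that $\Omega$ is a uniform frame independent of $R$. Given both, $E'$ is uniform in the orthogonal complement of $[\mathbf 1,\Omega]$.

The matrices $W^\top(H-P_E)W$ and $W^\top P_EW$ are independent Wishart matrices, with $k-1$ and $N$ degrees of freedom. Singular value bounds give $1-r_a^2\ge k/(2d)$ for all $a$, w.h.p.

Moreover, $\det(I-R^2)$ has Wilks' distribution, that of a product of independent $\mathrm{Beta}(\frac{k-a}2,\frac N2)$ variables for $1\le a\le C$. Therefore

$$\mathbb E\,e^{2\mathsf I(R)}=\prod_{a=1}^C\Big(1+\frac N{k-a-2}\Big)\le\Big(1+\frac Nk\Big)^{Ck/(k-C-2)}=e^{2\mathcal I(1+o(1))}.$$

So $\mathsf I(R)\le\mathcal I+o(\log d)$ w.h.p. Condition on an $R$ with both properties, and define

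$$\zeta=\frac{1-\rho^2}{\log d},\qquad\eta=\frac{k\zeta}{d\log^2d},\qquad\tilde R=\frac R{1-\eta},\qquad\tilde\rho=\rho+\frac\zeta{\sqrt D}.$$

Both $\zeta$ and $\eta$ are $d^{-o(1)}$. We have $1-\tilde r_a^2\ge k/(4d)$ and $1-\tilde\rho^2\ge(1-\rho^2)/2$. The mean value theorem gives

$$\mathsf I(\tilde R)-\mathsf I(R)\le\tfrac{4d}k\eta\|\tilde R\|_F^2=o(1),\qquad\mathsf I(\tilde\rho I_D)-\mathcal J\le\tfrac{2\tilde\rho\sqrt D}{\log d}=o(1).$$

Hence $\mathsf I(\tilde R)+\mathsf I(\tilde\rho I_D)\le(1-\epsilon/2)\log d$.

**Step 2: a truncated kernel.** Realize the frame as $\Omega=HG\Gamma$, with $\Gamma=(G^\top HG)^{-1/2}$. Here $G$ has rows $g_i/\sqrt d$, and the $g_i\in\mathbb R^{2C}$ are independent standard Gaussians.

Put $\Phi_1=[I;0]$ and $\Phi_2=[R;(I-R^2)^{1/2}]$, so that $U=\Omega\Phi_1$ and $V=\Omega\Phi_2$. The matrix $M=\Phi_1\tilde R\Phi_2^\top$ satisfies $\mathsf I(M)=\mathsf I(\tilde R)$ and $\|M\|_F^2\le2\log d$.

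Let $\xi_i=(g_i,m_i,m_i')$, $\tau=d^{1-\epsilon/4}$ and $\sigma_{ij}=\langle m_i',m_j\rangle/\sqrt D$. Set $K_{ii}=0$, and for $i\ne j$ set

$$\ell_{ij}=\ell_M(g_i,g_j)\,\ell_{\tilde\rho I}(m_i',m_j),\qquad\kappa_{ij}=\ell_{ij}\mathbb 1\{\ell_{ij}\le\tau\},\qquad K_{ij}=\frac{\kappa_{ij}}{d-1}.$$

We claim that w.h.p.

$$\|KG-GM\|_F\le d^{-c}\sqrt C,\qquad\|G^\top KG-M\|_F\le d^{-c},\tag{9}$$

$$\big|\tfrac1d\|K\|_1-1\big|\le d^{-c},\qquad\big|\tfrac1d\langle K,\sigma\rangle-\tilde\rho\sqrt D\big|\le d^{-c}.\tag{10}$$

Let $\tilde{\mathbb P}$ be the law of $(\xi_1,\xi_2)$ tilted by $\ell_{12}$. It preserves both marginals, and $\beta=\tilde{\mathbb P}(\ell_{12}>\tau)\le d^{-c}$ by (6). Under it, $g_2$ given $\xi_1$ is Gaussian with mean $M^\top g_1$ and covariance at most $I$.

Put $f=\mathbb E[\kappa_{12}g_2\mid\xi_1]$. Testing against unit vectors and applying Cauchy–Schwarz gives

$$\|f\|^2\le1+\|M^\top g_1\|^2,\qquad\|f-M^\top g_1\|^2\le(1+\|M^\top g_1\|^2)\,\tilde{\mathbb P}(\ell_{12}>\tau\mid\xi_1).$$

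Thus $\mathbb E\|f-M^\top g_1\|^2=O(\sqrt\beta\log d)\le d^{-c}$. Since $\mathbb E\kappa_{12}^2\|g_2\|^2\le2C\tau$, we obtain

$$\mathbb E\|KG-GM\|_F^2\le\frac{2C\tau}{d-1}+d^{-c}.$$

This proves the first bound in (9).

Next, $G^\top KG$ is a U-statistic with kernel $h=\kappa_{12}g_1g_2^\top$. By Bessel's inequality, $\|\mathbb Eh-M\|_F^2\le\mathbb E\|f-M^\top g_1\|^2$. By the Hoeffding decomposition, its total variance is at most a constant times

$$\frac{\mathbb E\|\mathbb E[h|\xi_1]\|_F^2+\mathbb E\|\mathbb E[h|\xi_2]\|_F^2}d+\frac{\mathbb E\|h\|_F^2}{d^2}=O\Big(\frac{C\log d}d+\frac{\tau C^2}{d^2}\Big)\le d^{-c}.$$

Here we used the bound on $\|f\|$, its counterpart for $\xi_2$, and (7). This proves the second bound.

The two averages in (10) are U-statistics with kernels $\kappa_{12}$ and $\kappa_{12}\sigma_{12}$. Since $\tilde{\mathbb E}\sigma_{12}^2=O(\log d)$, their biases are $O(\sqrt{\beta\log d})$ and their variances are $O(\tau\log d/d)$. The claim follows.

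**Step 3: rounding.** Given $\xi_i$, the $i$-th row sum of $K$ averages independent variables in $[0,\tau]$ with mean at most one. The same holds for the $i$-th column sum. By Bernstein's inequality, w.h.p. $K_1=K/(1+d^{-\epsilon/10})$ has all row and column sums at most one.

Its deficits $u=\mathbf 1-K_1\mathbf 1$ and $v=\mathbf 1-K_1^\top\mathbf 1$ lie in $[0,1]^d$ and have a common sum $\theta d$. By (10), $\theta\le\gamma^2$ for some $\gamma=d^{-c}$. Then

$$S_1=\frac1{1+\gamma}\Big(K_1+\frac{(u+\gamma\mathbf 1)(v+\gamma\mathbf 1)^\top}{(\theta+\gamma)d}\Big)$$

is doubly stochastic, and $\|S_1-K\|_1\le d^{1-c}$.

Write $\approx$ for equality up to Frobenius error $d^{-c}$. Since $\|u\|_2\|v\|_2\le\theta d$, we have $S_1H=HS_1H\approx\mu HKH$ for a scalar $\mu=1-O(d^{-c})$.

By (7), w.h.p. $HG\approx G$, $\|\Gamma-I\|_{op}\le d^{-c}$, and $\|G\|_{op},\|K\|_{op}\le2$. Consequently

$$S_1\Omega\approx\mu HKG\Gamma,\qquad\mu HGM\Gamma\approx\Omega M,\qquad\Omega^\top S_1\Omega\approx\mu\Gamma G^\top KG\Gamma\approx M.$$

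Combine these with (9) and $M\Phi_2=\Phi_1\tilde R$. The residual $\Xi=S_1V-U\tilde R$ then satisfies

$$\|\Xi\|_F\le d^{-c}\sqrt C,\qquad\|U^\top\Xi\|_F\le d^{-c}.$$

We have not yet used $E'$. Averaging over it gives

$$\mathbb E\|P_{E'}\Xi\|_F^2\le\frac{N-C}{d-1-2C}\|\Xi\|_F^2\le d^{-c}$$

by (7). So $\|P_E\Xi\|_F\le d^{-c}$ w.h.p.

**Step 4: an exact fit.** Each of $E$ and $F$ is distributed as the intersection of $\mathbf 1^\perp$ with a uniform subspace of codimension at least $k-1$. Apply (K) to rows and (4) to columns. W.h.p., every matrix $A=P_EAP_F$ satisfies

$$\|A\|_1\ge\frac{ck}{\log d}\|A\|_F.$$

The matrix $\mathbf 1\mathbf 1^\top/d+H\operatorname{sign}(A)H/(4d)$ is doubly stochastic and has inner product $\|A\|_1/(4d)$ with $A$. Comparing support functions, the convex set $\{P_ESP_F:S\in\mathcal B\}$ contains every such $A$ with $\|A\|_F\le ck/(d\log d)$. This radius is $d^{-o(1)}$.

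We can therefore choose $S_2\in\mathcal B$ with $P_ES_2V=-\frac{1-\eta}\eta P_E\Xi$. Set $S=(1-\eta)S_1+\eta S_2$. Then $P_ESV=UR=P_EV$, so $S\in\mathcal F$.

**Step 5: the three conclusions.** We have $\|S-K\|_1\le3\eta d$, so $\operatorname{tr}S=o(d)$.

W.h.p. $\max|\sigma_{ij}|=O(\log d)$ and $|\frac1d\operatorname{tr}\sigma-\rho\sqrt D|\le d^{-c}$. By (10),

$$\tfrac1d\langle S-I,\sigma\rangle\ge\zeta-O(\eta\log d)-d^{-c}>0.$$

Hence $\langle S-I,Q\rangle=-2\sqrt D\,\langle S-I,\sigma\rangle<0$.

Finally, let $P_+$ project onto $\operatorname{row}(X)+\mathbb R\mathbf 1$. Then $SW-P_+W=(SV-UR)V^\top W$. W.h.p. its Frobenius norm is at most $2\sqrt{dC}(d^{-c}+\eta)=o(\sqrt{kC})$. Since $\|P_+W-X^+Y\|_F^2\sim\chi^2_C$ and $\|W-X^+Y\|_F^2\sim\chi^2_{kC}$, (2) follows. ∎

## D. Proof of Theorem 2

Constants in this section may depend on $C$.

### D.1. Identification

Choose $s$ with $\sqrt{k/d}\ll s\ll d^{-1/C}$. Call $i$ *isolated* if $\|w_i-w_j\|>2s$ for all $j\ne i$. This fails with probability at most $d(2s)^C=o(1)$, so w.h.p. all but $o(d)$ indices are isolated.

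Let $L=\ker X$. By (K), (4) and Cauchy–Schwarz, w.h.p. every $A\in\mathbb R^{d\times C}$ with columns in $L$ satisfies

$$\sum_{i\text{ isolated}}\|A_{i\cdot}\|\ge c\sqrt d\,\|A\|_F.$$

Consider the matrices $\Xi$ whose isolated rows have norm at most $s$ and whose other rows vanish. The convex set of their projections $P_L\Xi$ has support function $s\sum_{i\text{ isolated}}\|A_{i\cdot}\|$. It therefore contains every matrix with columns in $L$ and norm at most $cs\sqrt d$.

Since $\mathbb E\|P_LW\|_F^2=kC=o(s^2d)$, w.h.p. one such $\Xi$ has $P_L\Xi=P_LW$. Then $Z=W-\Xi$ has columns in $\operatorname{row}(X)$, and each $z_i$ is strictly closer to $w_i$ than to any other $w_j$. This is (3) with $t=0$ and $\psi_j=\|w_j\|^2/2$.

### D.2. Failure

**Reduction to a width bound.** Let $\mathcal N$ be the cone of matrices $Z$ for which some $\psi$ satisfies

$$\psi_j\ge\psi_i+\langle z_i,w_j-w_i\rangle\quad\text{for all }i,j.\tag{11}$$

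Suppose $\mathcal F=\{I\}$. Duality for the linear program $\min_{S\in\mathcal F}\operatorname{tr}S$ gives $Z=X^\top A$ with $\langle Z,(I-S)W\rangle\ge d-\operatorname{tr}S$ for all $S\in\mathcal B$. Thus $Z\ne0$, and duality for the assignment problem gives $Z\in\mathcal N$.

A largest column of $Z$ has norm at least $\|Z\|_F/\sqrt C$ and lies in $\operatorname{row}(X)$, which is independent of $\mathcal N$. Apply (G) to the normalized largest columns of nonzero elements of $\mathcal N$. It then suffices to prove that, w.h.p. over $W$,

$$\mathbb E_g\sup_{Z\in\mathcal N,\ \|Z\|_F\le1}\Big\|\sum_ig_iz_i\Big\|=O\big(d^{1/2-1/C}\log^{C+5/2}d\big),\tag{12}$$

where the $g_i$ are independent standard scalar Gaussians.

**Counting points.** Tile $\mathbb R^C$ by cubes of side $h=(\log d)^{-1/2}$. Those meeting $[-2/h,2/h]^C$ are called *blocks*. There are $O(\log^Cd)$ blocks, and w.h.p. they contain all the $w_i$. The Gaussian density varies by a bounded factor within distance $O(h)$ of a block.

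For a cube $B'$, let $\#B'$ be the number of points in it and let $n(B')=\mathbb E\#B'$. By Chernoff's bound, w.h.p.

$$\tfrac12n(B')-\log^2d\le\#B'\le2n(B')+\log^2d$$

for every tile in $[-3/h,3/h]^C$ and all its dyadic subcubes of side at least $1/d$. Fix such a $W$.

Let $g_*$ be the maximum of all $|g_i|$ and all $|\sum_{w_i\in B'}g_i|/\sqrt{\#B'}$ over the nonempty cubes in this family. Then $\mathbb Eg_*=O(\sqrt{\log d})$. To prove (12), we show that each block $B$ contributes $O(g_*d^{1/2-1/C}\log^2d)$ to the sum. For $n:=n(B)\le\log^3d$ this follows from Cauchy–Schwarz, so assume $n>\log^3d$.

**A uniform bound.** Let $w_i\in B$, and let $\nu\in\{\pm1\}^C$ be a sign vector of $z_i$. The tile $B+2h\nu$ holds at least $cn$ points, so one of them has $\|z_j\|=O(n^{-1/2})$. Adding (11) for $(i,j)$ and $(j,i)$ gives the middle inequality in

$$h\|z_i\|_1\le\langle z_i,w_j-w_i\rangle\le\langle z_j,w_j-w_i\rangle\le3h\|z_j\|_1.$$

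Hence the convex function

$$\phi(w)=\max_{w_i\in B}\{\psi_i+\langle z_i,w-w_i\rangle\}$$

is $\Lambda$-Lipschitz with $\Lambda=O(n^{-1/2})$. By (11), $z_i\in\partial\phi(w_i)$ for all $w_i\in B$.

**Oscillation.** Divide $B$ into dyadic cubes of side $s=h2^{-l}$. For a cube $B'$ with center $u$, let $\omega(B')$ be the diameter of $\bigcup_{w\in B'}\partial\phi(w)$, and put

$$\delta(u)=\sum_{a=1}^C\big[\phi(u+Cse_a)+\phi(u-Cse_a)-2\phi(u)\big].$$

Subtract from $\phi$ a supporting affine function at $u$. By convexity, the remainder lies in $[0,\delta(u)]$ on the $\ell_1$ ball of radius $Cs$ about $u$. This ball contains $w\pm\frac{Cs}2e_a$ for all $w\in B'$. It follows that $\omega(B')=O(\delta(u)/s)$.

Along each line of centers in direction $e_a$, the $a$-th summand of $\delta$ telescopes to at most $2C$ increments, each of size at most $\Lambda Cs$. Therefore

$$\sum_{B'\text{ at level }l}\omega(B')=O\big(\Lambda2^{l(C-1)}\big).\tag{13}$$

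**Chaining.** Let $l_*$ be the largest $l$ with $2^{lC}\le n$, and choose a subgradient at the center of each cube. Write $z_i$ as the subgradient for $B$, plus the increments along its nested cubes down to level $l_*$, plus a remainder.

At level $l\le l_*$ we have $\#B'=O(n2^{-lC}\log^2d)$. Each increment is bounded by the oscillation of the parent cube. By (13), level $l$ contributes

$$O\big(g_*\Lambda2^{l(C-1)}\sqrt{n2^{-lC}}\log d\big)=O\big(g_*n^{1/2-1/C}\log d\big),$$

where we used $C\ge2$. The initial term obeys the same bound, and there are $O(\log d)$ levels.

Each final cube holds $O(\log^2d)$ points, so the remainders contribute

$$O\big(g_*\Lambda2^{l_*(C-1)}\log^2d\big)=O\big(g_*n^{1/2-1/C}\log^2d\big).$$

Since $n\le d$, this proves (12). ∎

## E. Proofs of Theorems 1, 3 and 4

Transposing $S$ exchanges $X$ with $W^\top$ and $m_i$ with $m_i'$. In Theorems 1 and 4 we may therefore assume $N\ge C$. Theorem 4 follows from Propositions 5 and 6. Theorem 3 is Proposition 6 with $\rho=0$ and $D=d$.

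For Theorem 1, pass to a subsequence on which $C$ is constant or tends to infinity. If $C$ is constant, the two hypotheses read $k\le d^{1-2(1+\epsilon)/C}$ and $k\ge d^{1-2(1-\epsilon)/C}$, and Theorem 2 applies. If $C\to\infty$, failure follows from Theorem 3.

For identification, note that deleting an example or a class can only enlarge $\mathcal F$. While $\mathcal I>4\log d$, delete an example if $N>C$, and delete a class otherwise. Each deletion retains at least half of $\mathcal I$, and a class is deleted only when $C=N\ge\sqrt d$. We end with $N\ge C\to\infty$ and $(1+\epsilon)\log d\le\mathcal I\le4\log d$. Proposition 5 with $\rho=0$ and $D=d$ completes the proof. ∎
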